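# Computer Methods for Sampling from Products of Random Integer Matrices of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

A binomial variate is an entry of a product of $n$ random $2\times2$ matrices, and it can be generated without performing the multiplications. The same is shown for every fixed finite set of integer matrices whose products grow at most polynomially. If the probabilities of the matrices are bounded away from zero, a product of $n$ independent factors can be sampled exactly in a bounded expected number of operations on real numbers. Both $n$ and the probabilities are variable parameters. The result covers finitely supported random walks on all groups of polynomial growth, and joint pattern counts in finite Markov chains. For unitriangular matrices arbitrary probabilities are allowed, at an expected cost bounded by a power of $\log n$.

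*Key words and phrases:* Exact sampling, binomial distribution, random matrix products, nilpotent groups, rank statistics.

Gegeben seien endlich viele ganzzahlige Matrizen mit höchstens polynomial wachsenden Produkten. Sind ihre Wahrscheinlichkeiten durch eine positive Konstante nach unten beschränkt, so läßt sich ein Produkt von $n$ unabhängigen Faktoren mit einer im Mittel beschränkten Zahl reeller Rechenoperationen exakt erzeugen.

## 1. Introduction

This article is concerned with generating the outcome of $n$ random trials without carrying them out. For the number of successes, Ahrens and Dieter [1] replaced the $n$ steps of the Bernoulli process by about $\log n$ splitting steps. Bounded expected times followed [2], [5], and recently a fixed number of operations was shown to suffice [10]. Devroye [8] obtained bounded expected times for classes of sums of independent variables. Biswas, Pyne and Rubinfeld [4] sample long walks on abelian Cayley graphs approximately, in polylogarithmic time.

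In all these cases the order of the trials does not matter. For many statistics it does, and a common description is as follows. An integer $d\times d$ matrix $M_a$ is attached to each letter $a$ of a finite alphabet, and a word $\omega=a_1\dots a_n$ determines

$$M(\omega)=M_{a_1}\cdots M_{a_n}.$$

The matrices have *polynomial growth* if the entries of $M(\omega)$ are bounded by a polynomial in $n$. Otherwise some products grow exponentially [13] and need of the order of $n$ digits. Unitriangular matrices, that is, upper triangular ones with unit diagonal, always have polynomial growth. Unless stated otherwise, the letters are independent with probabilities $p_a$.

Three conventions apply.

1. Time is the number of operations on exact real numbers: arithmetic, comparisons, square roots, logarithms, trigonometric functions and uniform deviates. Integer parts are taken only of numbers bounded by a power of $n$.
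2. The positive constants $c,C$ may change from line to line. They depend only on the matrices and, in Theorem 1, on $\varepsilon$.
3. In the algorithms, "generate" draws a fresh uniform deviate from $(0,1)$, and "deliver" returns the result and stops.

**Theorem 1:** *Fix finitely many integer matrices of polynomial growth and $\varepsilon>0$. There is an algorithm which, given $n$ and probabilities $p_a\ge\varepsilon$, samples exactly from the distribution of $M(\omega)$ in expected time at most $C$.*

**Theorem 2:** *Fix finitely many unitriangular integer matrices. There is a constant $C_0$ such that, for $n\ge2$, the product $M(\omega)$ can be sampled exactly*

*(a) in expected time $C(\log n)^C$ for arbitrary $p_a$;*

*(b) in expected time $C$ if all $np_a\ge(\log n)^{C_0}$;*

*(c) in expected time $C$ if $\omega$ is a uniformly random arrangement of letters with given multiplicities $n_a\ge(\log n)^{C_0}$.*

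These times include all preparations that depend on the parameters.

**Corollary:** *For a fixed finitely supported random walk on a finitely generated group of polynomial growth, the position after $n$ steps can be sampled exactly in bounded expected time. It is delivered in a faithful integer matrix representation.*

These are precisely the groups in which every product of $n$ generators can be named with $O(\log n)$ bits. Theorem 2 includes the joint distribution of the numbers of occurrences of all subsequences up to a fixed length. The Wilcoxon and Mann–Whitney statistics are special cases. Theorem 1 includes joint counts of runs, blocks and subsequences along a fixed finite Markov chain: the letters are maps of the state space, and one set of counters is kept for each state.

I know of no earlier exact method of cost $o(n)$ for general unitriangular products. Several tools are borrowed. The scaling of Section 2 goes back to Raugi [15]. The exchange of blocks combined with repeated Cauchy–Schwarz inequalities in Section 3 comes from the local limit theorems of Diaconis and Hough [9], Hough [12], and Bénard and Breuillard [3]. Here it is needed on a lattice, with drift, and uniformly in the probabilities. The reduction of discrete measures in Section 4 is the recombination method of Litterer and Lyons [14]. The acceptance test of Section 5 is Devroye's series method [7].

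Section 2 introduces a universal unitriangular product, and Section 3 bounds its characteristic function. Section 4 computes the leading digits of its probabilities at a cost independent of $n$. Section 5 proves Theorem 2, and Section 6 proves Theorem 1. The constants are very large and have not been evaluated, so no computation times are reported. Whether the bound in Theorem 2(a) can be made constant is left open.

## 2. Non-Commutative Multinomial Distributions

Fix $m,s\ge1$. Consider real polynomials in non-commuting symbols $x_0,\dots,x_m$, and discard all words longer than $s$. The $x_i$ generate a Lie algebra $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_s$, whose summands are called *layers*. Fix a basis in each layer, using the $x_i$ in the first, and let $|\cdot|$ be the Euclidean norm. Let $\Lambda_j\subset\mathfrak g_j$ be the lattice spanned by the brackets $[x_{i_j},[\dots,[x_{i_2},x_{i_1}]]]$.

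The elements $g_i=\exp x_i$ generate the free nilpotent group $G$ of class $s$. The sum of the first-layer coordinates of $\log g$ is denoted by $\deg g$. Two standard facts will be used [16], [17].

**(A)** As $g'$ runs through the elements of $G$ whose logarithms agree with that of $g\in G$ below layer $j$, layer $j$ of $\log g'$ runs through a full coset of $\Lambda_j$. Any point of this coset is reached by multiplying $g$ with powers of fixed commutators (of the generators, if $j=1$).

**(B)** Give the coordinates of layer $j$ the weight $j$. Left and right translations do not raise the weighted degree of a polynomial in $\log g$. By the shuffle identity, a polynomial of weighted degree at most $j\le s$ agrees on $\exp\mathfrak g$ with a linear function of $g$ that ignores words longer than $j$.

Products and powers $g^t=\exp(t\log g)$ cost a bounded number of operations. For unitriangular matrices and $s\ge d$, the substitution $x_i\mapsto\log M_i$ takes $g_i$ to $M_i$. It is therefore enough to sample in $G$.

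Let $X_n=\gamma_1\cdots\gamma_n$, where the *steps* are independent copies of a random $\gamma\in G$ of degree 1. With $f_i=x_i-x_0$, the first layer of $\log\gamma$ is $x_0+\sum_{i\ge1}y_if_i$, where the $y_i$ are integers. Put $\bar y_i=Ey_i$. Two types of steps are needed.

*Type I.* Here $\gamma=g_i$ with probability $p_i>0$, and $p_0$ is the largest probability. Put $\sigma_i=p_i^{1/2}$.

*Type II.* Here $P(\gamma=g_i)\ge c$ for all $i$, and $E|\log\gamma|^r\le(Cr)^{Cr}$ for all $r\ge1$. The first two moments of $\log\gamma$ can be computed in time $C$. A finitely supported measure below the law of $\gamma$, of mass at least $1-2^{-r}$, can be listed in time $Cr^C$. Put $\sigma_i=1$.

Let $N=n\min_{i\ge1}\sigma_i^2$ and suppose $N\ge1$. Define an automorphism $\delta_n$ by

$$\delta_nx_0=n\Big(x_0+\sum\bar y_if_i\Big),\qquad \delta_nx_i=n^{1/2}\sigma_if_i\quad(i\ge1).$$

On $\mathfrak g_j$ its inverse has norm at most $CN^{-j/2}$. The first layer of $\zeta=\delta_n^{-1}\log\gamma$ is $x_0/n+\sum(y_i-\bar y_i)x_i/(n^{1/2}\sigma_i)$. The other layers vanish for Type I. Hence, for both types,

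$$|E\zeta|\le C/n,\qquad E|\zeta|^r\le(Cr)^{Cr}n^{-1}N^{1-r/2}\quad(r\ge2).\tag{2.1}$$

**Lemma 2.1:** *Let $\zeta_1,\dots,\zeta_t\in\mathfrak g$ be independent, with $t\le n$, $|E\zeta_i|\le C/n$ and $E|\zeta_i|^r\le(Cr)^{Cr}/n$ for $r\ge2$. Then $Z=\log\prod\exp\zeta_i$ satisfies*

$$E|Z|^q\le(Cq)^{Cq},\qquad P(|Z|\ge R)\le C\exp(-R^c).$$

*Proof:* The coefficients of $\exp\zeta_i-1$ obey the same hypotheses with a larger $C$. Every non-constant coefficient of the product is a sum of boundedly many expressions

$$\sum_{i_1<\dots<i_r}\alpha^{(1)}_{i_1}\cdots\alpha^{(r)}_{i_r},\qquad r\le s,$$

formed from such coefficients. Raise one of them to an even power $q$ and sort the terms by the order pattern of their indices, ties included. There are at most $(sq)^{sq}$ patterns. An index occurring $h\ge1$ times contributes at most $(Ch)^{Ch}/n$ to the expectation and has at most $n$ values. This bounds the moments of the product, and $Z$ is a fixed polynomial in its coefficients. Markov's inequality gives the tail bound. ∎

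For $\deg g=n$ the $x_0$-coordinate of $\delta_n^{-1}\log g$ equals 1. Collect the other coordinates in $z(g)\in\mathbb R^D$. Put

$$L_1=\delta_n^{-1}(\mathbb Zf_1+\dots+\mathbb Zf_m),\qquad L_j=\delta_n^{-1}\Lambda_j\quad(j\ge2).$$

Let $\Delta\ge cn^{-C}$ be the product of the covolumes of these lattices. Let $F$ be the product of the Voronoi cells of their duals. It has volume $1/\Delta$. Each $L_j$ has a basis of vectors of length at most $CN^{-1/2}$, so $F$ contains the ball of radius $cN^{1/2}$. Write

$$\mathrm e(t)=\exp(2\pi it),\qquad\chi(\xi)=E\,\mathrm e(\xi\cdot z(X_n)),\qquad\rho(g)=P(X_n=g)/\Delta .$$

Then, for $\deg g=n$,

$$\rho(g)=\int_F\chi(\xi)\,\mathrm e(-\xi\cdot z(g))\,d\xi.\tag{2.2}$$

Indeed, if $X_n\ne g$, then by (A) the first non-zero layer of $z(X_n)-z(g)$ lies in the corresponding $L_j$. The integral over that Voronoi cell vanishes.

## 3. Characteristic Functions

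Let $\|t\|$ be the distance from $t$ to the nearest integer. A *block* is a product of independent steps, and its *increment* is the first layer of its logarithm. In the first two lemmas $\ell$ is an integer with $\ell\min\sigma_i^2\ge1$, and $v,v_1,v_2,\dots$ are independent increments of blocks whose lengths are uniform on $\{1,\dots,\ell\}$.

Let $\mathcal K$ consist of the integer vectors $tx_0+\sum u_if_i$ with

$$|t|\le\ell,\qquad|u_i-t\bar y_i|\le(2+|\bar y_i|)\,\ell^{1/2}\sigma_i .$$

It contains the basis $x_0,f_1,\dots,f_m$. Each of its points can be reached from 0 within $\mathcal K$ by adding and subtracting basis vectors: follow the rounded line $u=t\bar y$, and then adjust $u$. Rounding also shows that each $\delta_\ell x_i$ is a combination of boundedly many points of $\mathcal K$ with bounded coefficients.

**Lemma 3.1:** *If $\theta$ is linear on $\mathfrak g_1$ and $w\in\mathcal K$, then $\|\theta(w)\|^2\le C\,E\|\theta(v)\|^2$.*

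*Proof:* After subtracting an integer functional, we may assume that $\theta_i=\theta(f_i)$ and $\bar\theta=\theta(x_0)+\sum\bar y_i\theta_i$ lie in $[-\frac12,\frac12]$. We may also assume that $\eta=E\|\theta(v)\|^2$ is small. Put $Q=\sum\sigma_i^2\theta_i^2$ and

$$\varphi=E\,\mathrm e\Big(\theta\big(x_0+\textstyle\sum y_if_i\big)\Big)=\exp(-\alpha+i\beta),\qquad|\beta|\le\pi .$$

Comparison of the atoms $g_0$ and $g_i$, and Taylor's formula, give respectively

$$\alpha\ge cQ,\qquad|\varphi-\mathrm e(\bar\theta)|\le CQ.\tag{3.1}$$

The quantity $1-\operatorname{Re}\varphi^t$ is at least $1-\exp(-t\alpha)$ and at least $(1-\cos t\beta)/2$. Averaging over $t\le\ell$ yields $\eta\ge c\min(1,\ell\alpha+\ell^2\beta^2)$. By (3.1), $\ell Q\le C\eta$ and $\ell|\bar\theta|\le C\eta^{1/2}$. Therefore

$$\theta(w)=t\bar\theta+\sum(u_i-t\bar y_i)\theta_i=O(\eta^{1/2}).\qquad∎$$

**Lemma 3.2:** *There is $c_0>0$ with the following property. Let $\kappa$ be linear on $\mathfrak g_j$, $j\ge2$, and put $\lambda(w_1,\dots,w_j)=\kappa([w_j,[\dots,[w_2,w_1]]])$. If $E\|\lambda(v_1,\dots,v_j)\|^2\le c_0$, then $|(\kappa-\kappa_0)\circ\delta_\ell|\le C$ for some functional $\kappa_0$ that is integer on $\Lambda_j$.*

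*Proof:* Lemma 3.1, applied to one argument after another, gives $\|\lambda\|\le Cc_0^{1/2}<1/3$ on $\mathcal K^j$. Let $\{\lambda\}$ be $\lambda$ minus the nearest integer. Let $\lambda'$ be the multilinear form that equals $\{\lambda\}$ on tuples of basis vectors.

When one argument moves within $\mathcal K$ by a basis vector, the defect in the additivity of $\{\lambda\}$ is an integer of modulus less than 1, hence zero. Consequently $\lambda'=\{\lambda\}$ on $\mathcal K^j$. In particular $\lambda'$ is bounded on tuples of the vectors $\delta_\ell x_i$.

The form $\lambda-\lambda'$ is integer on $\Lambda_1^{\otimes j}$. Fix generators of the kernel of the bracket map $\Lambda_1^{\otimes j}\to\Lambda_j$. On each of them $\lambda$ vanishes, so $\lambda'$ is an integer of size $O(c_0^{1/2})$. For small $c_0$ it vanishes too. Thus $\lambda-\lambda'$ factors through $\Lambda_j$ and defines $\kappa_0$. ∎

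**Lemma 3.3:** *For all $\xi\in F$,*

$$|\chi(\xi)|\le C\exp\big(-\min(|\xi|,N)^c\big).$$

*Proof:* We may assume that $H=\min(|\xi|,N)$ is large.

*Choice of a layer.* Put $A=4s+6$ and $A'=As+1$. Define $k_0=H/s$ and $k_i=k_{i-1}^{1/A'}$. Let $j$ be the largest index for which the layer $\xi_j$ satisfies $|\xi_j|\ge k_{j-1}$, and let $k=\lfloor k_j\rfloor$. Then

$$k\ge H^c,\qquad N\ge k^{A'},\qquad|\xi_j|\ge k^{A'},\qquad|\xi_i|\le2k\quad(i>j).$$

Take $\ell=\lfloor n/k^A\rfloor$, so that $\ell\min\sigma_i^2\ge1$.

Suppose $j\ge2$, and form $\lambda$ from $\kappa=\xi_j\circ\delta_n^{-1}$. If Lemma 3.2 applied, $\xi_j$ would lie within $C(n/\ell)^s<k^{A'}$ of the dual lattice of $L_j$. This is impossible in the Voronoi cell. Hence there are fixed block lengths $t_1,\dots,t_j\le\ell$ whose increments satisfy

$$E\|\lambda(v_1,\dots,v_j)\|^2>c_0.\tag{3.2}$$

If $j=1$, take $t_1=\ell$. By (3.1), the increment of such a block satisfies

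$$|E\,\mathrm e(\xi_1\delta_n^{-1}v_1)|\le\exp(-c|\xi_1|^2\ell/n)\le1/2.\tag{3.3}$$

*Rearrangement.* For $r=1,\dots,k$ take independent blocks $B_{r1},\dots,B_{rj}$ of these lengths, and fair bits $\epsilon_{r2},\dots,\epsilon_{rj}$. Together they form the $r$-th *bundle*. Start with $B_{r1}$ and multiply successively by $B_{r2},\dots,B_{rj}$, on the left if the corresponding bit is 1 and on the right otherwise. Call the result $W_r$.

Let $Y$ be an independent block containing the remaining number of steps. For every value of the bits, $W_1\cdots W_kY$ has the law of $X_n$.

Condition on $|\delta_\ell^{-1}\log B_{ri}|\le k$ for all $r,i$, and on $|\delta_n^{-1}\log Y|\le k$. Independence is preserved. By Lemma 2.1, $\chi$ changes by at most $C\exp(-k^c)$, and (3.2) and (3.3) survive with $c_0/2$ and $3/4$. Now fix $Y$.

*The higher layers.* Up to a constant, write the phase as $\phi+\psi$. Here $\phi$ comes from the layers up to $j$, while $\psi$ comes from the higher layers and vanishes when all $W_r=1$.

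We have $|\delta_n^{-1}\log W_r|\le Ck^{1-A/2}$. Expanding the logarithm of the product expresses $\psi$ as a sum of at most $Ck^s$ terms. Each involves between 1 and $s$ bundles and is bounded by $Ck^{s+2-A/2}$. The sum of these bounds is at most 1.

In the exponential series for $\mathrm e(\psi)$, the powers above $k/(2s)$ contribute at most $C\exp(-k)$. The rest is a sum of functions that each depend on at most $k/2$ bundles, and their supremum norms add up to at most $\exp(2\pi)$. It therefore suffices to prove

$$|E\,\mathrm e(\phi)|\le\exp(-ck)\tag{3.4}$$

when at most $k/2$ bundles are fixed and the others are free.

*Layer $j$.* For $j=1$ the phase is additive over the bundles, and (3.3) proves (3.4). Let $j\ge2$, and fix the blocks for the moment. By (B), $\phi$ is a linear function of $W_1\cdots W_kY$ that ignores words longer than $j$. On $\mathfrak g_j$ this linear function equals $\kappa$.

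Each stage in the construction of $W_r$ has the form $W\mapsto WB+\epsilon[B,W]$. Hence the coefficient in $W_r$ of a product of $t\ge1$ bits contains only words of length at least $t+1$.

Consider a monomial of $\phi$ that contains a bit from each of the $j-1$ vectors $(\epsilon_{ri})_r$, $2\le i\le j$. It has at least $j-1$ bits, while the number of its bits plus the number of its bundles is at most $j$. It must therefore be $\epsilon_{r2}\cdots\epsilon_{rj}$ for a single $r$. Its coefficient is the value $\lambda_r$ of $\lambda$ at the increments of bundle $r$.

Apply the Cauchy–Schwarz inequality once for each of these $j-1$ vectors, with $r$ restricted to the free bundles. All other monomials disappear in the differencing. With independent copies $\epsilon'$ of the bits,

$$|E_\epsilon\mathrm e(\phi)|^{2^{j-1}}\le E\,\mathrm e\Big(\sum_r\lambda_r\prod_{i=2}^j(\epsilon_{ri}-\epsilon'_{ri})\Big)=\prod_r\big(1-2^{1-j}(1-\cos2\pi\lambda_r)\big).$$

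The $\lambda_r$ are independent. By (3.2), the mean of the right side over the blocks is at most $(1-c)^{k/2}$. Jensen's inequality now gives (3.4). ∎

## 4. Probabilities

In this section assume

$$n\ge n_0,\qquad N\ge(\log n)^{C_0},\tag{4.1}$$

where first $C_0$ and then $n_0$ are chosen large. Since $F$ has volume at most $Cn^C$, Lemma 3.3 gives

$$\int_{\xi\in F,\ |\xi|\ge K}|\chi(\xi)|\,d\xi\le C\exp(-K^c)\qquad(0\le K\le N).\tag{4.2}$$

**Lemma 4.1:** $\rho(g)\le C(1+|z(g)|)^{-2D}$.

*Proof:* Put $z=z(g)$ and $R=1+|z|$. If $R\ge cN^{1/2}$, Lemma 2.1 gives $\rho(g)\le Cn^C\exp(-R^c)$, which suffices by (4.1).

Otherwise the ball of radius $R$ lies in $F$. Insert into (2.2) a factor $\vartheta(\xi/R)$, where $\vartheta$ is smooth, supported in the unit ball, and equal to 1 on the ball of radius $1/2$. By (4.2) the error is $O(R^{-2D})$. The Fourier transform of $\vartheta$ decreases rapidly, so the new integral is at most

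$$CR^D\Big(P\big(|z(X_n)|\ge|z|/2\big)+(1+R|z|)^{-3D}\Big)\le CR^{-2D}.\qquad∎$$

Only low frequencies matter in (2.2). They are computed by repeated halving, with the measures compressed at each stage. Frequencies are extended to $\mathfrak g$ by giving them the $x_0$-coordinate zero.

Let $\zeta'$ satisfy the hypotheses of Lemma 2.1 with $n'$ in place of $n$. Let $\mu_t$ be the law of a product of $t$ independent copies of $\exp\zeta'$. Given $b\ge1$, put $\tau=2^{-b}/n'$. Let $\nu\le\mu_1$ be a measure with $S$ atoms and mass at least $1-\tau$. Write $\mathcal B=\{g:|\log g|\le R\}$.

**Algorithm RC** (*Recombination, with radius $R$ and degree $Q$*)

1. Let $\nu_1$ be the restriction of $\nu$ to $\mathcal B$. Carry out Steps 2 and 3, in increasing order, for all $t>1$ of the form $\lfloor n'/2^i\rfloor$ or $\lceil n'/2^i\rceil$.
2. Form $\nu_{\lfloor t/2\rfloor}*\nu_{\lceil t/2\rceil}$ and delete the atoms outside $\mathcal B$.
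3. While there are more atoms than monomials of weighted degree at most $Q$, find a non-zero change of the weights that preserves the integrals of these monomials. Move in that direction until a weight becomes zero, and delete its atom. Call the final measure $\nu_t$.
4. Deliver $\nu_{n'}$.

**Lemma 4.2:** *Let $K\ge1$. For suitable $R$ and $Q$, Algorithm RC takes time $C(b+K+S+\log n')^C$, and*

$$\Big|\int\mathrm e(\xi\cdot\log g)\,d(\nu_{n'}-\mu_{n'})\Big|\le C2^{-b}\qquad(|\xi|\le K).$$

*Proof:* Put $J=\lceil\log_2n'\rceil$. By Lemma 2.1 there are an even $q=O(b+J)$ and $R=(Cq)^C$ such that $\int|\log g|^q\,d\mu_t\le\tau R^q$ for all $t\le n'$. Take $Q\ge sq$.

For every non-negative polynomial $P$ of weighted degree at most $Q$ we have $\int P\,d\nu_t\le\int P\,d\mu_t$. Indeed, this inequality is preserved by convolution because of (B), by deletion because $P\ge0$, and by Step 3. Taking $P=|\log g|^q$ shows that every deletion loses mass at most $\tau$.

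Put $f(g)=\mathrm e(\xi\cdot\log g)$. If $a$ and $a'$ are products of at most $J$ elements of $\mathcal B$, the phase of $f(aga')$ on $\mathcal B$ is at most $CK((J+1)R)^s$. Truncating the exponential series approximates this function on $\mathcal B$ within $\tau$, with a weighted degree polynomial in $b+K+J$. Take $Q$ at least this large.

Let $E_i$ be the supremum of $|\int f(aga')\,d(\nu_t-\mu_t)|$, where $t$ occurs at depth $i$ of the halving and $a,a'$ are products of at most $i$ elements of $\mathcal B$. For $t=1$ the integral is at most $2\tau$. Otherwise, with $t',t''$ the two halves of $t$, use

$$\nu_{t'}*\nu_{t''}-\mu_{t'}*\mu_{t''}=(\nu_{t'}-\mu_{t'})*\nu_{t''}+\mu_{t'}*(\nu_{t''}-\mu_{t''}).$$

Here $\nu_{t''}$ is supported in $\mathcal B$, and $\mu_{t'}$ has mass at most $\tau$ outside $\mathcal B$. Adding the errors of Steps 2 and 3 gives $E_i\le2E_{i+1}+5\tau$. Thus $E_0\le C2^J\tau\le C2^{-b}$.

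There are $O(J+1)$ values of $t$, and each needs only linear algebra on $C(S+Q)^C$ atoms. ∎

The dependence on $\log n$ is removed by passing to a shorter walk. Compute vectors $w_i$ with $\sum w_iw_i^T=E\zeta\zeta^T$. Using independent random signs, put

$$\zeta'=(n/n')E\zeta+(n/n')^{1/2}\sum\pm w_i.\tag{4.3}$$

By (2.1), this variable satisfies the hypotheses of Lemma 2.1 with $n'$ in place of $n$.

**Lemma 4.3:** *If $n'\le N^{1/2}$ and $\zeta'$ is given by (4.3), then*

$$\Big|\chi(\xi)-\int\mathrm e(\xi\cdot\log g)\,d\mu_{n'}\Big|\le C(1+|\xi|)^3n'^{-1/2}.$$

*Proof:* Put $h=1/n'$, and cut the $n$ steps into $n'$ blocks of lengths $t=nh+O(1)$. On the polynomials of weighted degree at most $4s$, the operator $P\mapsto EP(\,\cdot\,\exp\zeta)$ is $I+O(1/n)$ by (2.1). For a block $B$ it follows that

$$EP(\delta_n^{-1}B)=P(1)+t\big(EP(\exp\zeta)-P(1)\big)+O(h^2).$$

Hence $Z=\delta_n^{-1}\log B$ has the same first and second moments as $\zeta'$ up to $O(h^2)$. Also $E|Z|^4=O(h^2)$. Both variables therefore have third absolute moments $O(h^{3/2})$.

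Replace the blocks by copies of $\exp\zeta'$ one at a time, as in Lindeberg's method. Expand $\mathrm e(\xi\cdot\log(a\exp(Z)a'))$ to second order in $Z$, where $a$ and $a'$ are the products on either side. The coefficients, and the remainder divided by $|Z|^3$, are at most

$$C(1+|\xi|)^3(1+|\log a|+|\log a'|)^C .$$

The last factor is independent of $Z$ and has bounded mean by Lemma 2.1. Each replacement thus costs $C(1+|\xi|)^3h^{3/2}$. ∎

**Lemma 4.4:** *There is $c_1>0$ such that $\rho(g)$ can be computed within $2^{-b}$*

*(i) in time $Cb^C$ if $1\le b\le c_1\log N$;*

*(ii) in time $C(b+\log n)^C$ if $1\le b\le N^{c_1}$.*

*Proof:* Choose $K=Cb^C$ so that the right side of (4.2) is below $2^{-b-1}$. For small $c_1$, the cube $[-K,K]^D$ lies in $F$. Restrict (2.2) to this cube, and replace $\chi$ by the transform of a measure from RC with error at most $2^{-b-1}(2K)^{-D}$. Each atom then contributes a product of elementary integrals $\int_{-K}^K\mathrm e(\xi t)\,d\xi$.

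For (i), use (4.3) with $n'=2^{Cb}$ and apply Lemmas 4.2 and 4.3. For (ii), apply Lemma 4.2 to $\zeta$ itself with $n'=n$. ∎

## 5. Unitriangular Products

Let the steps be of Type I, and assume (4.1). The obvious way to compute $\rho(g)$ is to perform $n$ successive convolutions. This takes time $n^C$, since only polynomially many group elements occur. It will be needed very rarely.

A vector $w\in\mathbb R^D$ is *rounded* to an element of degree $n$ as follows. Start from $g=g_0^n$. For $j=1,\dots,s$, use (A) to adjust layer $j$ so that layer $j$ of $w-z(g)$ lies in the half-open parallelepiped spanned by the short basis of $L_j$. This takes bounded time.

The vectors rounded to a given $g$ form a cell of volume $\Delta$ and bounded diameter that contains $z(g)$. Choose $C_1$ so that the cells of all possible values of $X_n$ lie in $|w|\le n^{C_1}$. By Lemma 4.1 there is $C_2\ge1$ such that, throughout the cell of $g$,

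$$\rho(g)\le C_2h(w),\qquad h(w)=\prod_{i=1}^D\frac1{\pi(1+w_i^2)}.\tag{5.1}$$

**Algorithm UP** (*Unitriangular Products*)

1. Generate $u_1,\dots,u_D$ and set $w_i\leftarrow\tan(\pi(u_i-\frac12))$. If $|w|>n^{C_1}$, go to 1.
2. Round $w$ to $g$. Generate $u$, and set $y\leftarrow uC_2h(w)$ and $b\leftarrow1$.
3. If $b>N^{c_1}$, go to 6.
4. Compute $\rho_b$ with $|\rho_b-\rho(g)|\le2^{-b}$ by Lemma 4.4, using (i) whenever it applies.
5. If $y\le\rho_b-2^{-b}$, deliver $g$. If $y>\rho_b+2^{-b}$, go to 1. Otherwise set $b\leftarrow b+1$ and go to 3.
6. Compute $\rho(g)$ exactly. If $y\le\rho(g)$, deliver $g$. Otherwise go to 1.

*Proof of Theorem 2:* For $n<n_0$, multiply the factors directly.

Under (4.1), a trial of UP accepts exactly when $y\le\rho(g)$. By (5.1), it delivers $g$ with probability

$$\Delta\rho(g)/C_2=P(X_n=g)/C_2.$$

The method is therefore exact, and it uses $C_2$ trials on average.

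The probability that a trial is undecided after precision $b$ is at most

$$\int\min\big(h(w),2^{2-b}\big)\,dw\le C2^{-b/3}\int h^{2/3}\le C2^{-b/3}.$$

Its expected time is consequently at most

$$C\sum_{b\ge1}b^C2^{-b/3}+CN^{-c}(\log n)^C+Cn^C2^{-N^{c_1}/3}.\tag{5.2}$$

This is bounded if $C_0$ is large, which proves (b).

For (a), discard letters of probability zero and use induction on the size of the alphabet. A single letter requires only one power. If $N<(\log n)^{C_0}$, generate the positions of the rarest letter by geometric waiting times, cut off at $n$. On average they divide the word into $N+1$ pieces. Given the positions, these pieces are independent words over a smaller alphabet. The induction hypothesis applies to each of them.

For (c), put $p_i=n_i/n$ and run UP with the first layer of $w$ set to zero. The delivered elements then have the prescribed multiplicities. A trial delivers such a $g$ with probability $\pi^mP(X_n=g)/(C_2\Delta_1)$, where $\Delta_1=\prod_{i\ge1}n_i^{-1/2}$ is the covolume of $L_1$. By Stirling's formula, the prescribed multiplicities have probability at least $c\Delta_1$. The expected number of trials is therefore bounded, and (5.2) applies as before. ∎

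## 6. General Products

Now let the matrices have polynomial growth, and let all $p_a\ge\varepsilon$. The matrices may be singular. Duplicating a matrix if necessary, assume that there are at least two letters. The word will be cut into independent pieces that act unitriangularly.

Choose a flag of invariant subspaces of $\mathbb Q^d$ with irreducible quotients. Let $\bar M(\omega)$ be the action of $M(\omega)$ on the direct sum of these quotients. The next fact is known (compare [13]).

**Lemma 6.1:** *The matrices $\bar M(\omega)$ form a finite semigroup.*

*Proof:* All eigenvalues of all products are algebraic integers of modulus at most 1. On each quotient the traces are therefore integers of modulus at most $d$. The algebra spanned there by the identity and the products acts irreducibly, so it is simple and its trace form is non-degenerate. A product is thus determined by its traces against a fixed basis of products. Only finitely many values are possible. ∎

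The minimal ideal of a finite semigroup contains an idempotent $\iota$, and the elements $\iota\bar M(\omega)\iota$ form a finite group with identity $\iota$ [6]. Choose a non-empty word $\omega_0$ with $\bar M(\omega_0)=\iota$. Read the random word in *chunks* of length $d|\omega_0|$, and call the chunk $\omega_0^d$ the *marker*.

The eigenvalues of $M(\omega_0)$ lie in $\{0,1\}$. Let $\Pi$ be its spectral projection for the eigenvalue 1. It is a rational polynomial in $M(\omega_0)$, so it preserves the flag and induces $\iota$. If $\omega$ ends with the marker, then

$$M(\omega)=M(\omega)\Pi.\tag{6.1}$$

A *cycle* is a sequence $\omega$ of chunks which ends with the marker, satisfies $\iota\bar M(\omega)=\iota$, and has no shorter prefix with these two properties. The marker alone is a cycle.

The end of a cycle is detected by a finite automaton with state $\iota\bar M(\omega)$. The end can be reached from every reachable state. Indeed, after one further marker the state lies in the finite group, and repeating the word read so far brings it to $\iota$. Hence the number $T$ of chunks in a random cycle satisfies $P(T>r)\le C\exp(-cr)$.

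For a cycle $\omega$, let $V$ be the restriction of $\Pi M(\omega)$ to the image of $\Pi$. It is unitriangular in a basis adapted to the flag, and its entries have a fixed common denominator. If $\omega'$ ends with the marker and $\omega_1,\dots,\omega_k$ are cycles, then (6.1) gives

$$M(\omega'\omega_1\cdots\omega_k\omega'')=M(\omega')\,V_1\cdots V_k\,\Pi\,M(\omega'').\tag{6.2}$$

**Lemma 6.2:** *For suitable $m$ and $s$, each cycle can be assigned an element $\gamma\in G$ so that a random cycle gives a step of Type II. Moreover $T$ and $V$ are the images of $\gamma$ under fixed homomorphisms that can be evaluated in bounded time.*

*Proof:* Regard the triple $(1,T,V)$ as a block-diagonal unitriangular matrix, with each of the two integers in the corner of a $2\times2$ block. After a fixed diagonal conjugation all these matrices are integral. They therefore generate a finitely generated torsion-free nilpotent group $\Gamma$.

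Choose $m+1\ge2$ distinct triples that generate $\Gamma$, the first belonging to the marker alone. Map $g_0,\dots,g_m$ to them. For large $s$ this defines a homomorphism $G\to\Gamma$, evaluated by substitution as in Section 2.

Fix a Mal'cev basis of $\Gamma$ and preimages of its members in $G$. Every element of $\Gamma$ is an ordered product of powers of the basis, with exponents polynomial in its matrix entries [17]. Lift each triple by using the same exponents in $G$, except that the chosen generators are lifted to the $g_i$. Then $\deg\gamma=1$, $P(\gamma=g_i)\ge c$ and $|\log\gamma|\le CT^C$. The required moment bounds follow.

The law of $\gamma$ on $T\le r$ is tabulated in time $Cr^C$ by running the automaton together with the matrix product, since only polynomially many integer matrices occur.

Apart from finitely many triples, $\log\gamma$ is a polynomial in $T$ and the entries of $M(\omega)$. Its coordinates and their pairwise products are thus linear in a larger matrix product $M'(\omega)$. This product is formed from $M$ and a length counter by direct sums and tensor products, and it has polynomial growth. Summing $P(\omega)M'(\omega)$ along the automaton gives a convergent geometric series in a matrix of fixed size. The first two moments therefore come from one linear system and finitely many corrections. ∎

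The total length of the cycles is prescribed, while their number is random. For $g\in G$ put $P(g)=P(X_{\deg g}=g)$, with the value zero if $\deg g<0$. If $T(g)=t$, this is the probability that $t$ chunks consist of whole cycles whose lifts have product $g$.

**Lemma 6.3:** *There are a constant $C_3$ and a trial of bounded expected time which, given $t\ge0$, returns each $g$ with $T(g)=t$ with probability $P(g)/C_3$, and otherwise fails.*

*Proof:* For bounded $t$, simulate the chunks and accept a sequence of whole cycles with probability $1/C_3$.

For large $t$, define $z$, $L_j$ and $\Delta$ with $\delta_t$, again omitting the $x_0$-coordinate. Write the first layer of $\log g$ as $kx_0+\sum u_if_i$, and regard $T$ as a linear function on this layer. Since $T(x_0)=1$, the condition $T(g)=t$ means $k=t-\sum T(f_i)u_i$, with $u\in\mathbb Z^m$ arbitrary.

The first layer of $z(g)$ is $(u-k\bar y)/t^{1/2}$. This is an affine function of $u$ with determinant

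$$\Big(1+\sum T(f_i)\bar y_i\Big)t^{-m/2}=(ET)\,t^{-m/2}.$$

It ranges over a coset of a lattice with basis vectors of length $O(t^{-1/2})$. Rounding therefore works as in Section 5, with cells of volume $\Delta\,ET$. Put $\rho^*(g)=P(g)/(\Delta\,ET)$.

If $P(g)>0$, then $1\le k\le t$ and $|z(g)|\le t^C$. There are two cases.

If $k\ge t/(2ET)$, then $\delta_k^{-1}\delta_t$ multiplies the $x_i$ by factors bounded above and below. Lemmas 4.1 and 4.4, with $n=N=k$, apply to $\rho^*$ after a change of constants.

If $k<t/(2ET)$, the exponential tail of $T$ gives $P(g)\le\exp(-ct)$. The bound of Lemma 4.1 again holds for $\rho^*$. Zero is an approximation of the required accuracy for $b\le t^{c}$.

Finally, $P(g)$ can be computed exactly in time $t^C$ by convolution. One trial of UP, with $\rho^*$ in place of $\rho$ and adjusted constants, therefore has the stated law. Its expected time is bounded by (5.2) with $n=N=t$. ∎

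Call a sequence of chunks *incomplete* if none of its prefixes is a cycle. The empty sequence is included. The probabilities $P(\omega'')$ of the incomplete sequences add up to $\sum_{r\ge0}P(T>r)=ET$.

To draw one with probability $P(\omega'')/ET$, solve a linear system for the expected remaining cycle length $H(x)$ in each state $x$ of the automaton. In state $x$, stop with probability $1/H(x)$. Append a chunk $a$ that leads to $x'$ without ending the cycle with probability $P(a)H(x')/H(x)$. These probabilities add up to 1 and telescope along a path. The expected time is bounded.

**Algorithm GP** (*General Products*)

1. Simulate chunks up to and including the first marker, obtaining $\omega'$. If the $n$ letters are exhausted first, deliver their product. Otherwise let $t$ be the number of whole chunks that remain.
2. Draw an incomplete sequence $\omega''$ with probability $P(\omega'')/ET$. Let $r$ be its number of chunks. If $r>t$, go to 2.
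3. Run the trial of Lemma 6.3 for the length $t-r$. If it fails, go to 2.
4. Recover $V_1\cdots V_k$ from the returned $g$ and form (6.2). Simulate the last letters, which do not fill a chunk, and multiply by their matrices. Deliver the result.

*Proof of Theorem 1:* The $t$ chunks after the first marker decompose uniquely into cycles followed by an incomplete sequence. The probability that the cycles have lifted product $g$ and that the incomplete sequence is $\omega''$ equals $P(g)P(\omega'')$, subject to $T(g)+r=t$.

One pass through Steps 2 and 3 returns this pair with the same probability divided by $C_3ET$. Thus GP is exact, and it makes $C_3ET\le C$ passes on average. Every step has bounded expected time. ∎

*Proof of the Corollary:* By Gromov's theorem [11] the group is virtually nilpotent. It therefore has a subgroup of finite index that embeds in a group of unitriangular integer matrices [17]. The induced representation is faithful and integral. In a product of $n$ generators, every non-zero block represents an element of word length $O(n)$ in that subgroup. The matrices therefore have polynomial growth, and Theorem 1 applies. ∎
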